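# Implicit Diffusion in half steps: Short convergence proofs through the chain rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Diffusion (Marion et al., 2025) optimizes a functional of a Gibbs distribution by running a Langevin sampler and a gradient method in a single loop. We give short, self-contained proofs of its two convergence theorems. In discrete time, we observe the sampler after half of its noise has been added, and apply the chain rule for the Kullback–Leibler divergence in both orders. This replaces the interpolating diffusion, the Fokker–Planck computation, the transport inequality and the Grönwall argument of the original proof. We obtain the rate $\ln K/K^{1/3}$ with one assumption fewer. In continuous time, a Lyapunov function improves the rate from $(\ln T)^2/\sqrt T$ to $1/\sqrt T$. The discrete result uses the step sizes $k^{-1/3}$ of the original proof. The original statement prints $k^{-1/2}$, and we show that it fails with this exponent.

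## 1 INTRODUCTION

Many learning problems ask for the best member of a family of distributions that can only be accessed through a sampler. Training an energy-based model is one example, and tuning it to increase a reward is another. Given a potential $V:\mathbb R^d\times\mathbb R^m\to\mathbb R$ and a functional $\mathcal F$ on distributions, the task is
$$\min_{\theta\in\mathbb R^m}\ \ell(\theta):=\mathcal F(\pi_\theta),\qquad \pi_\theta\propto e^{-V(\cdot,\theta)} .$$

The Implicit Diffusion algorithm of Marion et al. (2025) updates $\theta$ after every Langevin step, without waiting for the sampler to converge. Its main guarantees, Theorems 4.5 and 4.7 of that paper, bound the average of $\|\nabla\ell\|^2$ along the trajectory in continuous and in discrete time. The difficulty is to show that the sampler stays close to its moving target. In discrete time, this is done by embedding each iteration in a diffusion and differentiating a Kullback–Leibler (KL) divergence along it, following Cheng and Bartlett (2018) and Vempala and Wibisono (2019).

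We use instead the view of a Langevin step as an *approximate Gibbs update* of two variables (Titsias and Papaspiliopoulos, 2018; Liang and Chen, 2023). The required contraction then comes from writing one divergence between joint laws in two ways. Appendix C discusses related work and the origin of each ingredient.

**Main Contributions.**

- We prove a **one-step contraction** for the Langevin algorithm from textbook facts about the KL divergence, with no time derivative (Section 3). No result on Langevin discretization is imported.
- We deduce **both convergence theorems** in stronger form (Section 4). The continuous rate loses its logarithms, and the discrete rate no longer requires $\nabla_1V$ to be Lipschitz in $\theta$.
- We give a **counterexample** showing that the step sizes printed in the discrete theorem have to be corrected (Section 4.3).

**Notation.** The gradients of $V$ in $x$ and in $\theta$ are $\nabla_1V$ and $\nabla_2V$. We identify distributions with their densities, write $*$ for convolution, and set $N_s:=\mathcal N(0,sI_d)$. A distribution $\pi$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\mu)$ if
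$$2\mu\,\mathrm{KL}(q\,\|\,\pi)\le \mathbb E_q\|\nabla\ln(q/\pi)\|^2\quad\text{for all }q .$$

## 2 PROBLEM PRESENTATION

The algorithm relies on a map $\Gamma$ such that $\Gamma(\pi_\theta,\theta)=\nabla\ell(\theta)$, and evaluates it at the current law of the sampler. For a reward objective $\mathcal F(p)=-\mathbb E_pR$, one can take $\Gamma(p,\theta)=\mathrm{Cov}_p[R,\nabla_2V(\cdot,\theta)]$.

**Continuous dynamics.** With $p_t$ the law of $X_t$,
$$\mathrm dX_t=-\nabla_1V(X_t,\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \dot\theta_t=-\varepsilon_t\,\Gamma(p_t,\theta_t).\tag{1}$$

**Discrete dynamics.** For $k\ge1$, with $p_k$ the law of $X_k$ and independent noises $\xi_k\sim N_1$,
$$X_{k+1}=X_k-\gamma_k\nabla_1V(X_k,\theta_k)+\sqrt{2\gamma_k}\,\xi_k,\qquad \theta_{k+1}=\theta_k-\gamma_k\varepsilon_k\,\Gamma(p_k,\theta_k).\tag{2}$$

**Conventions.** We keep the conventions on which the original analysis rests. The Langevin diffusions, with fixed or moving parameter, exist for all times. The loss is bounded below. The initial law has finite KL divergence from the initial target.

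For (2), we only use that the initial law has a finite second moment. This is weaker than finite divergence, because an LSI implies Gaussian tails (Bakry et al., 2014, Section 5.4).

## 3 METHODS

### 3.1 Overview

Split the noise of a Langevin step into two independent halves:
$$X\ \longmapsto\ U=X-\gamma\nabla_1V(X,\theta)+\sqrt\gamma\,Z\ \longmapsto\ U+\sqrt\gamma\,Z' .$$
We track the law of the midpoint $U$. From one midpoint to the next, the parameter moves, the step size decreases, and the sampler takes a step. We treat these effects separately. Proofs for this section are in Appendix A.

### 3.2 Changing the parameter and adding noise

The first two effects are handled by elementary estimates.

**Lemma 3.1.** *Let $\mathrm{KL}(q\,\|\,\pi_\theta)$ be finite.*

*(i) If $V$ is $C^1$ and $\|\nabla_2V\|\le C$, then $h(\vartheta):=\mathrm{KL}(q\,\|\,\pi_\vartheta)$ is finite and differentiable on $\mathbb R^m$, and*
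$$\|\nabla h\|\le C\min\big(2,\sqrt{2h}\big).$$

*(ii) If $\nabla_1V(\cdot,\theta)$ is $L_X$-Lipschitz and $q$ has a finite second moment, then for all $s\ge0$,*
$$\mathrm{KL}(q*N_s\,\|\,\pi_\theta)\le \mathrm{KL}(q\,\|\,\pi_\theta)+L_Xds/2 .$$

### 3.3 From one midpoint to the next

Here the parameter is fixed, and we omit it.

**Proposition 3.2.** *Let $\pi\propto e^{-V}$ satisfy $\mathrm{LSI}(\mu)$, let $\nabla V$ be $L_X$-Lipschitz, and let $0<\gamma\le 1/(4L_X)$. Given $q$ with a finite second moment, draw $X\sim q*N_\gamma$ and $Z\sim N_1$ independently. Then the law $q^+$ of $U=X-\gamma\nabla V(X)+\sqrt\gamma Z$ satisfies*
$$\Big(1+\frac{\mu\gamma}4\Big)\mathrm{KL}(q^+\,\|\,\pi)\le \mathrm{KL}(q\,\|\,\pi)+2L_X^2d\,\gamma^2 .$$

The proof compares the law of $(U,X)$ with the density $\pi(u)N_\gamma(x-u)$. Conditioning on $X$ bounds their divergence by $\mathrm{KL}(q\,\|\,\pi)$ plus a linearization error. Conditioning on $U$ shows that the same divergence equals $\mathrm{KL}(q^+\,\|\,\pi)$ plus a remainder. This remainder yields the contraction, and it also controls the linearization error.

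## 4 THEORETICAL ANALYSIS

We now state the two convergence theorems. Their proofs are in Appendix B.

### 4.1 Langevin in continuous time

The next three assumptions are Assumptions 4.1–4.3 of Marion et al. (2025).

**Assumption 4.1.** There is $\mu>0$ such that $\pi_\theta$ satisfies $\mathrm{LSI}(\mu)$ at every $\theta$ on the trajectory.

**Assumption 4.2.** The potential $V$ is $C^1$, and $\|\nabla_2V\|\le C$ everywhere.

**Assumption 4.3.** For all $p,q,\theta$, we have $\|\Gamma(p,\theta)\|\le C$ and $\|\Gamma(p,\theta)-\Gamma(q,\theta)\|\le K_\Gamma\sqrt{\mathrm{KL}(p\,\|\,q)}$.

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, and run (1) with $\varepsilon_t=\min(1,t^{-1/2})$. For every $T\ge1$,*
$$\frac1T\int_0^T\|\nabla\ell(\theta_t)\|^2\,\mathrm dt\le\frac1{\sqrt T}\Big(2\big(\ell(\theta_0)-\inf\ell\big)+\frac{K_\Gamma^2}{\mu}\mathrm{KL}(p_0\,\|\,\pi_{\theta_0})+\frac{3K_\Gamma^2C^4}{2\mu^2}\Big).$$

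This is Theorem 4.5 of Marion et al. (2025) without the factor $(\ln T)^2$. Their proof solves a differential inequality for the divergence, then estimates a double integral by splitting its domain. We add a multiple of the divergence to the loss and integrate once.

### 4.2 Langevin in discrete time

**Assumption 4.5.** The map $\nabla_1V(\cdot,\theta)$ is $L_X$-Lipschitz for every $\theta$, and $\nabla\ell$ is $L$-Lipschitz.

**Theorem 4.6.** *Let Assumptions 4.1–4.3 and 4.5 hold. Fix any $c_1\in(0,1/(4L_X)]$, and run (2) with $\gamma_k=c_1k^{-1/3}$ and $\varepsilon_k=k^{-1/3}$, from a law with a finite second moment. There is $c_2>0$ such that, for every $K\ge2$,*
$$\frac1K\sum_{k=1}^K\|\nabla\ell(\theta_k)\|^2\le\frac{c_2\ln K}{K^{1/3}} .$$

This is Theorem 4.7 of Marion et al. (2025), with the exponents used in their proof. They also assume that $\nabla_1V(x,\cdot)$ is Lipschitz, which we do not need. Our step size does not depend on $\mu$, and the sampler may start from a point.

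The proof combines Lemma 3.1 and Proposition 3.2 into a recursion for the divergence at the midpoints. After multiplication by $\varepsilon_{k+1}$ this recursion telescopes, so it never has to be solved.

### 4.3 The exponent in the step sizes

The statement of Theorem 4.7 in Marion et al. (2025) has $\gamma_k=c_1k^{-1/2}$ and $\varepsilon_k=k^{-1/2}$. Its proof, in their Appendix B.2, sets both exponents to $1/3$. The exponent in the statement is a misprint, and no proof can cover it.

**Proposition 4.7.** *There is a reward problem with $d=m=1$, satisfying all the assumptions of that theorem, with the following property. For every $c_1>0$ and every initialization, the iterates (2) with $\gamma_k=c_1k^{-1/2}$ and $\varepsilon_k=k^{-1/2}$ satisfy*
$$\min_{k\le K}|\ell'(\theta_k)|^2\ge \frac{c}{(\ln K)^4}\qquad\text{for some $c>0$ and all $K\ge2$.}$$

## References

D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

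D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 2000.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

X. Cheng and P. Bartlett. Convergence of Langevin MCMC in KL-divergence. *ALT*, 2018.

S. Chewi, M. Erdogdu, M. Li, R. Shen, and M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *COLT*, 2022.

S. Chewi and A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859, 2026.

J. Cuin, D. Carbone, Y. Tang, and O. D. Akyildiz. Efficient stochastic optimisation via sequential Monte Carlo. arXiv:2601.22003, 2026.

M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.

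P. Dupuis and R. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.

B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.

A. Habring and M. Zach. Forward-KL convergence of time-inhomogeneous Langevin diffusions. arXiv:2601.22349, 2026.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 1987.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

J. Liang and Y. Chen. A proximal algorithm for sampling. *TMLR*, 2023. arXiv:2202.13975.

P. Marion, A. Korba, P. Bartlett, M. Blondel, V. De Bortoli, A. Doucet, F. Llinares-Lopez, C. Paquette, and Q. Berthet. Implicit Diffusion: Efficient optimization through stochastic sampling. *AISTATS*, 2025. arXiv:2402.05468.

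M. Titsias and O. Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. *JRSS B*, 2018.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019. arXiv:1903.08568.

Y. Xin, J. Zhan, and Z. Zhang. Rényi tracking bounds for Langevin dynamics with moving targets. arXiv:2609.17577, 2026.

J. J. Zhang and O. D. Akyildiz. Particle-based generalised stochastic optimisation. arXiv:2608.02844, 2026.

---

# APPENDIX

**Organization of the Appendix.** Section A lists the classical facts we use and proves the results of Section 3. Section B proves those of Section 4. Section C compares the argument with earlier work.

## A ESTIMATES ON THE KL DIVERGENCE

### A.1 Classical facts

**(F1) Chain rule** (Dupuis and Ellis, 1997). For two joint laws $P$ and $Q$ of a pair $(x,y)$,
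$$\mathrm{KL}(P\,\|\,Q)=\mathrm{KL}(P_x\,\|\,Q_x)+\mathbb E_{P_x}\mathrm{KL}(P_{y|x}\,\|\,Q_{y|x}).$$
As consequences, KL is convex, and it does not increase when both arguments are convolved with the same distribution.

**(F2) Pinsker's inequality** (Tsybakov, 2009, Lemma 2.5). We have $\int|q-\pi|\le\sqrt{2\,\mathrm{KL}(q\,\|\,\pi)}$.

**(F3) Donsker–Varadhan inequality** (Dupuis and Ellis, 1997). For $\nu$-integrable $f$, we have $\mathbb E_\nu f\le \mathrm{KL}(\nu\,\|\,\rho)+\ln\mathbb E_\rho e^f$. Let $W\sim\nu$ have a finite second moment, and take $\rho=N_1$. The choices $f(w)=\langle\mathbb EW,w\rangle$ and $f(w)=\|w\|^2/4$ give
$$\|\mathbb EW\|^2\le2\,\mathrm{KL}(\nu\,\|\,N_1),\qquad \mathbb E\|W\|^2\le4\,\mathrm{KL}(\nu\,\|\,N_1)+2d\ln2 .\tag{3}$$

**(F4) Bakry–Émery criterion.** If $\Phi$ is $\alpha$-strongly convex, then the distribution proportional to $e^{-\Phi}$ satisfies $\mathrm{LSI}(\alpha)$ (Bakry and Émery, 1985). Second derivatives are not required (Bobkov and Ledoux, 2000).

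### A.2 Proof of Lemma 3.1

(i) The function $g=V(\cdot,\vartheta)-V(\cdot,\theta)$ is bounded, and
$$h(\vartheta)=h(\theta)+\mathbb E_qg+\ln\mathbb E_{\pi_\theta}e^{-g}.$$
By dominated convergence, $\nabla h(\vartheta)=\int\nabla_2V(\cdot,\vartheta)\,(q-\pi_\vartheta)$. Its norm is at most $C\int|q-\pi_\vartheta|$. The last integral is at most $2$, and at most $\sqrt{2h(\vartheta)}$ by (F2).

(ii) Let $q^z$ be the translate of $q$ by $z$. A change of variables and the smoothness of $V$ give
$$\mathrm{KL}(q^z\,\|\,\pi_\theta)-\mathrm{KL}(q\,\|\,\pi_\theta)=\mathbb E_q\big[V(\cdot+z,\theta)-V(\cdot,\theta)\big]\le\langle z,\mathbb E_q\nabla_1V(\cdot,\theta)\rangle+\frac{L_X}2\|z\|^2 .$$
Average over $z\sim N_s$ and use the convexity of KL. ∎

### A.3 Proof of Proposition 3.2

We may assume that $\mathrm{KL}(q\,\|\,\pi)$ is finite. Set $a=\gamma L_X\le1/4$ and
$$W=\frac{X-U}{\sqrt\gamma}=\sqrt\gamma\,\nabla V(X)-Z,\qquad \Delta=\sqrt\gamma\,\big(\nabla V(U)-\nabla V(X)\big),$$
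so that $\|\Delta\|\le a\|W\|$. Define
$$M=\mathbb E\|W\|^2,\qquad D=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W\mid U)\,\|\,N_1\big).$$
The number $M$ is finite, since $X$ has a finite second moment and $\nabla V$ is Lipschitz.

**The chain rule in both orders.** Let $\Pi(u,x)=\pi(u)N_\gamma(x-u)$. Under $\Pi$, the variable $u$ has law $\pi$, and $(x-u)/\sqrt\gamma$ is an independent standard Gaussian. Conditioning on $U$ in (F1) therefore gives
$$\mathrm{KL}\big(\mathrm{Law}(U,X)\,\|\,\Pi\big)=\mathrm{KL}(q^+\,\|\,\pi)+D .$$

Now condition on $X$. The marginals contribute $\mathrm{KL}(q*N_\gamma\,\|\,\pi*N_\gamma)\le\mathrm{KL}(q\,\|\,\pi)$. The conditional laws $\mathrm{Law}(U\mid X=x)$ and $\Pi(\cdot\mid x)$ have the respective potentials
$$\langle\nabla V(x),u\rangle+\frac{\|u-x\|^2}{2\gamma}\qquad\text{and}\qquad V(u)+\frac{\|u-x\|^2}{2\gamma}.$$
Their gradients in $u$ differ by $\nabla V(u)-\nabla V(x)$. The second potential is strongly convex with constant $1/\gamma-L_X\ge1/(2\gamma)$. By (F4), the conditional laws contribute at most $\mathbb E\|\Delta\|^2\le a^2M$. Hence
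$$\mathrm{KL}(q^+\,\|\,\pi)+D\le\mathrm{KL}(q\,\|\,\pi)+a^2M .\tag{4}$$
In particular, $D$ is finite.

**Using the log-Sobolev inequality.** The density $q^+(u)=\mathbb E\,N_\gamma(u-X+\gamma\nabla V(X))$ is smooth and positive. Differentiating it gives Tweedie's formula, $\sqrt\gamma\,\nabla\ln q^+(U)=-\mathbb E[Z\mid U]$. Since $W+\Delta=\sqrt\gamma\,\nabla V(U)-Z$, we get
$$\sqrt\gamma\,\nabla\ln\frac{q^+}{\pi}(U)=\mathbb E[W+\Delta\mid U].$$
Apply $\mathrm{LSI}(\mu)$, then the first bound in (3) conditionally on $U$:
$$2\mu\gamma\,\mathrm{KL}(q^+\,\|\,\pi)\le2\,\mathbb E\big\|\mathbb E[W\mid U]\big\|^2+2\,\mathbb E\|\Delta\|^2\le4D+2a^2M .\tag{5}$$

**Conclusion.** Adding one eighth of (5) to (4) gives
$$\Big(1+\frac{\mu\gamma}4\Big)\mathrm{KL}(q^+\,\|\,\pi)\le\mathrm{KL}(q\,\|\,\pi)+\frac54a^2M-\frac D2 .$$
The second bound in (3), conditionally on $U$, gives $M\le4D+2d\ln2$. The last two terms thus add up to at most
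$$\Big(5a^2-\frac12\Big)D+\frac{5\ln 2}2\,a^2d\le2a^2d .\qquad∎$$

## B THEORETICAL ANALYSIS

In both theorems, we use the inequality $-2\langle u,v\rangle\le-\|u\|^2+\|u-v\|^2$. With Assumption 4.3 and $\nabla\ell(\theta)=\Gamma(\pi_\theta,\theta)$, it gives
$$-2\langle\nabla\ell(\theta),\Gamma(p,\theta)\rangle\le-\|\nabla\ell(\theta)\|^2+K_\Gamma^2\,\mathrm{KL}(p\,\|\,\pi_\theta).\tag{6}$$

### B.1 Continuous time: proof of Theorem 4.4

**Bounding the KL divergence.** Let $H_t=\mathrm{KL}(p_t\,\|\,\pi_{\theta_t})$. Like Marion et al. (2025), we use the entropy dissipation identity of the Langevin diffusion: the motion of $p_t$ contributes $-\mathbb E_{p_t}\|\nabla\ln(p_t/\pi_{\theta_t})\|^2\le-2\mu H_t$ to $\dot H_t$. (Remark B.1 dispenses with the regularity that this presupposes.) The motion of $\theta_t$ is controlled by Lemma 3.1(i) and $\|\dot\theta_t\|\le C\varepsilon_t$. Thus
$$\dot H_t\le-2\mu H_t+C^2\varepsilon_t\sqrt{2H_t}\le-\mu H_t+\frac{C^4\varepsilon_t^2}{2\mu}.\tag{7}$$

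**Conclusion.** Let $E_t=2(\ell(\theta_t)-\inf\ell)+K_\Gamma^2\varepsilon_tH_t/\mu\ge0$. By (6), (7) and $\dot\varepsilon_t\le0$, for almost every $t$,
$$\dot E_t\le-\varepsilon_t\|\nabla\ell(\theta_t)\|^2+\frac{K_\Gamma^2C^4}{2\mu^2}\,\varepsilon_t^3 .$$
Since $\int_0^\infty\varepsilon_t^3\,\mathrm dt=3$ and $\varepsilon_t\ge T^{-1/2}$ on $[0,T]$, integration gives
$$T^{-1/2}\int_0^T\|\nabla\ell(\theta_t)\|^2\,\mathrm dt\le E_0+\frac{3K_\Gamma^2C^4}{2\mu^2}.$$
Divide by $\sqrt T$. ∎

**Remark B.1 (regularity).** The original proof takes the dissipation identity for granted. We show here that this hides no extra assumption. Let
$$\dot y_t=-\mu y_t+C^2\varepsilon_t/\sqrt2,\qquad y_0=\sqrt{H_0}.$$
Then $y_t^2$ satisfies (7). It suffices to prove $H_t\le y_t^2$, since the conclusion above then holds with $y_t^2$ in place of $H_t$.

Fix $t$, and let $\delta=t/n$ and $t_j=j\delta$. Let $X^n$ start from $p_0$ and follow the diffusion with parameter frozen at $\theta_{t_j}$ on $[t_j,t_{j+1})$. For a fixed target satisfying $\mathrm{LSI}(\mu)$, the divergence contracts by $e^{-2\mu\delta}$ in time $\delta$ (Bakry et al., 2014, Theorem 5.2.1). By Lemma 3.1(i), its square root is $(C/\sqrt2)$-Lipschitz in $\theta$. Set $z_j^2=\mathrm{KL}(\mathrm{Law}(X^n_{t_j})\,\|\,\pi_{\theta_{t_j}})$ with $z_j\ge0$, and $b_j=\frac{C^2}{\sqrt2}\int_{t_j}^{t_{j+1}}\varepsilon_s\,\mathrm ds$. Then
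$$z_{j+1}\le e^{-\mu\delta}z_j+b_j,\qquad y_{t_{j+1}}\ge e^{-\mu\delta}(y_{t_j}+b_j).$$
By induction, $z_j\le e^{\mu\delta}y_{t_j}$ for all $j\le n$.

Stop $X$ and $X^n$ when they leave the ball of radius $r$. By Girsanov's theorem for bounded drifts, the divergence between the stopped laws on $[0,t]$ is at most $t/4$ times the squared uniform distance between the drifts on that ball. This tends to $0$ as $n\to\infty$, because $\nabla_1V$ is continuous. The probability that $X$ leaves the ball by time $t$ tends to $0$ as $r\to\infty$. Hence $\mathrm{Law}(X^n_t)\to p_t$ in total variation. Lower semicontinuity of KL gives $H_t\le\liminf_nz_n^2\le y_t^2$.

### B.2 Discrete time: proof of Theorem 4.6

Write $\eta_k=\gamma_k\varepsilon_k=c_1k^{-2/3}$. Constants in $O(\cdot)$ do not depend on $k$ or $K$. Let $q_k$ be the law of the midpoint $X_k-\gamma_k\nabla_1V(X_k,\theta_k)+\sqrt{\gamma_k}Z$, with $Z\sim N_1$ independent of $X_k$. Then $p_{k+1}=q_k*N_{\gamma_k}$. Set
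$$h_k=\mathrm{KL}(q_k\,\|\,\pi_{\theta_k}),\qquad H_k=\mathrm{KL}(p_k\,\|\,\pi_{\theta_k}).$$
The laws $p_k$ and $q_k$ have finite second moments, since the drift is Lipschitz. Moreover $h_1$ is finite, since $q_1$ has a bounded density and $V(\cdot,\theta_1)$ grows at most quadratically.

**Bounding the KL divergence.** As $\|\theta_{k+1}-\theta_k\|\le C\eta_k$, Lemma 3.1 gives, for all $s\ge0$,
$$\mathrm{KL}(q_k*N_s\,\|\,\pi_{\theta_{k+1}})\le h_k+2C^2\eta_k+L_Xds/2 .\tag{8}$$

First take $s=\gamma_k-\gamma_{k+1}=O(k^{-4/3})$ and $q=q_k*N_s$, so that $q*N_{\gamma_{k+1}}=p_{k+1}$. In Proposition 3.2, with step $\gamma_{k+1}$ and target $\pi_{\theta_{k+1}}$, we then have $q^+=q_{k+1}$. Therefore
$$\Big(1+\frac{\mu\gamma_{k+1}}4\Big)h_{k+1}\le h_k+O(k^{-2/3}).$$
Multiplying by $\varepsilon_{k+1}\le\varepsilon_k$ gives
$$\frac\mu4\,\eta_{k+1}h_{k+1}\le\varepsilon_kh_k-\varepsilon_{k+1}h_{k+1}+O(1/k),$$
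and summing gives $\sum_{k\le K}\eta_kh_k=O(\ln K)$.

Next take $s=\gamma_k$ in (8), which yields $H_{k+1}\le h_k+O(k^{-1/3})$. Since $\eta_{k+1}\le\eta_k$,
$$\sum_{k=2}^K\eta_kH_k=O(\ln K).\tag{9}$$

**Descent of the loss.** By the smoothness of $\ell$, the bound $\|\Gamma\|\le C$ and (6),
$$\eta_k\|\nabla\ell(\theta_k)\|^2\le2\ell(\theta_k)-2\ell(\theta_{k+1})+K_\Gamma^2\eta_kH_k+LC^2\eta_k^2 .$$
Sum over $2\le k\le K$, using (9), $\inf\ell>-\infty$ and $\sum_k\eta_k^2<\infty$. Adding the term $k=1$, which is at most $c_1C^2$, we obtain
$$c_1K^{-2/3}\sum_{k=1}^K\|\nabla\ell(\theta_k)\|^2\le\sum_{k=1}^K\eta_k\|\nabla\ell(\theta_k)\|^2=O(\ln K).$$
Divide by $c_1K^{1/3}$. ∎

### B.3 Proof of Proposition 4.7

Let $b(\theta)=\frac14\arctan\theta$, so that $|b|<1/2$. Define
$$V(x,\theta)=\frac{x^2}2-\ln\big(1+b(\theta)\sin x\big),\qquad \mathcal F(p)=-\mathbb E_p\sin,\qquad \Gamma(p,\theta)=\mathrm{Cov}_p[\sin,\partial_\theta V(\cdot,\theta)].$$
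Then $\pi_\theta=(1+b(\theta)\sin)\,N_1$. With $\kappa=\mathbb E_{N_1}\sin^2>0$, we have $\ell=-\kappa b$, which is bounded, and
$$\Gamma(\pi_\theta,\theta)=\ell'(\theta)=-\frac{\kappa}{4(1+\theta^2)} .$$

**Checking the assumptions.** The ratio $\pi_\theta/N_1$ lies in $[1/2,3/2]$. A bounded change of density divides the log-Sobolev constant by at most the ratio of its bounds (Holley and Stroock, 1987). Hence Assumption 4.1 holds with $\mu=1/3$.

The derivatives $\partial_\theta V$, $\partial_x^2V$, $\partial_\theta\partial_xV$ and $\ell''$ are bounded. This gives Assumptions 4.2 and 4.5, and the additional Lipschitz condition of Marion et al. (2025). Finally, $\Gamma$ is a covariance of uniformly bounded functions. It is therefore bounded and Lipschitz in total variation, and Assumption 4.3 follows from (F2).

**Conclusion.** Since $\gamma_k\varepsilon_k=c_1/k$, we have $|\theta_k|\le|\theta_1|+Cc_1(1+\ln K)$ for all $k\le K$. Substituting this in the formula for $\ell'$ proves the claim. ∎

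## C ADDITIONAL RELATED WORK

**Analyses by interpolation.** A one-step contraction with error $O(\gamma^2)$ under an LSI is due to Vempala and Wibisono (2019, Lemma 3), who build on Cheng and Bartlett (2018). Their argument derives a Fokker–Planck equation with a conditional drift and differentiates the divergence along it. It then bounds $\mathbb E\|\nabla V\|^2$ through Talagrand's transport inequality and integrates in time. Marion et al. (2025) repeat these steps while the parameter moves within each iteration, which is the source of their extra Lipschitz assumption.

Chewi et al. (2022) avoid the transport inequality, and control discretization errors with the Donsker–Varadhan inequality, but keep the interpolation. Proposition 3.2 is a midpoint variant of the known estimate, and our contribution is its proof. That proof needs the criterion (F4), but no evolution equation, no integration by parts and no separate estimate of $\mathbb E\|\nabla V\|^2$.

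**Langevin steps as Gibbs updates.** The joint density $\Pi$ is that of the proximal sampler (Lee et al., 2021). The observation that linearizing the potential in this scheme gives a Langevin step appears in Titsias and Papaspiliopoulos (2018) and in Liang and Chen (2023).

For the exact proximal sampler, Chen et al. (2022) prove contraction under an LSI using forward and backward heat flows. Chewi and Wibisono (2026) bound the Fisher information of that sampler by its decrease in divergence, which is the counterpart of (4)–(5) without linearization error. We are not aware of an earlier derivation of the Langevin estimate by the argument of Section A.3. Tweedie's formula is classical (see Efron, 2011), and the estimate behind Lemma 3.1(ii) appears in Durmus et al. (2019).

**Moving targets and single-loop methods.** Habring and Zach (2026) and Xin et al. (2026) also separate the sampling step from the change of target, and both rely on interpolation for the sampling step. The former justify the differentiation of the divergence under smoothness and dissipativity. The latter pass to continuous time by lower semicontinuity, as we do in Remark B.1.

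Lyapunov functions that add the inner error to the outer loss are standard in bilevel optimization (e.g., Dagréou et al., 2022). Cuin et al. (2026) and Zhang and Akyildiz (2026) study particle methods for the same class of objectives. Our results, like the two theorems they reprove, concern dynamics in which $\Gamma$ is evaluated at the exact law of the sampler.
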